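# The Critical Window of Random Vector Balancing with Arbitrarily Many Non-Uniform Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kızıldağ introduced a random constraint satisfaction problem in which a sign vector must balance $d$ Gaussian covariates, each to its own tolerance, and located its phase transition for fixed $d$. We determine the probability of satisfiability up to $o(1)$, uniformly over the number of constraints and over all tolerances. The number of antipodal pairs of solutions is asymptotically Poisson with a lognormal intensity whose parameters are explicit. In particular, solutions exist with high probability if and only if their expected number diverges. For bounded tolerances, the covariates may follow different symmetric laws with a square-integrable density and a finite fourth moment. As a consequence, we obtain the limit law of the discrepancy of a $d\times n$ Gaussian matrix at every aspect ratio.**

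## I. Introduction

The vector balancing problem asks for signs $\sigma\in\Sigma_n=\{-1,1\}^n$ that make every coordinate of $M\sigma$ small, where $M\in\mathbb R^{d\times n}$ is given. The optimal value $\mathcal D(M)=\min_\sigma\|M\sigma\|_\infty$ is the discrepancy of $M$. In a randomized controlled trial (RCT), the columns of $M$ hold the covariates of the participants, and $\sigma$ assigns them to treatment or control.

Motivated by trials in which different covariates need different accuracy, Kızıldağ [1] considered Gaussian $M$ and the constraints $|(M\sigma)_i|\le\sqrt n\,2^{-c_in}$. For fixed $d$ and $\boldsymbol c=(c_1,\dots,c_d)$, his main theorem shows that solutions exist with high probability (w.h.p.) if $\|\boldsymbol c\|_1<1$, and w.h.p. do not exist if $\|\boldsymbol c\|_1>1$. It does not cover the critical case or a growing number of constraints.

More is known when all tolerances are equal, and the results depend on the regime.

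For $d=1$, Karmarkar, Karp, Lueker and Odlyzko [2] found the order of $\mathcal D(M)$, and Poisson limits were proved in [3], [4]. Costello [5] obtained the limit law for fixed $d$.

For $1\ll d\ll n$, Turner, Meka and Rigollet [6] proved that $\mathcal D(M)=(1+o(1))\sqrt{\pi n/2}\,2^{-n/d}$ w.h.p. for Gaussian entries. This decides satisfiability when the expected number of solutions is at least $e^{\epsilon d}$. For more general densities they found the order of $\mathcal D(M)$ when $d$ is at most of order $n/\log n$.

For $d=\Theta(n)$ and one fixed tolerance, the model is the symmetric binary perceptron (SBP) of Aubin, Perkins and Zdeborová [7]. Its sharp threshold is due to Perkins and Xu [8] and to Abbe, Li and Sly [9], who also proved a lognormal limit for the number of solutions. Altschuler [10] reduced the critical window to $O(\log n)$ constraints. Sah and Sawhney [11], in the work closest to ours, found the distribution of the threshold for Gaussian entries. Recently, Du, Gong, Huang and Li [12] described the free energy fluctuations for a general fixed even activation in a second moment regime, with Gaussian entries and $d=\Theta(n)$.

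We prove one limit theorem that covers all three regimes, the regime $d\gg n$, and arbitrary mixtures of tolerances. It also allows non-Gaussian covariates that are not identically distributed. Section II defines the model, Section III states the results, Section IV lists open problems, and Section V contains the proofs.

**Notation.** Logarithms are natural, and $h$ is the binary entropy in bits. We write $G$ for a standard normal variable, $\phi$ for its density, and $H_j$ for the Hermite polynomials, so that $H_2(x)=x^2-1$. The Hamming distance is $d_H$, the falling factorial is $(x)_r$, and $\Rightarrow$ denotes convergence in law. Put $\pi_m(x)=e^{-x}x^m/m!$. For $\kappa>0$, let
$$\bar p(\kappa)=\mathbb P[|G|\le\kappa],\qquad \mu_j(\kappa)=\mathbb E\big[H_j(G)\,\big|\,|G|\le\kappa\big].$$
Then $a(\kappa):=\mu_2(\kappa)=-2\kappa\phi(\kappa)/\bar p(\kappa)$ lies in $(-1,0)$, and $\mu_4(\kappa)=(\kappa^2-3)a(\kappa)$.

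## II. Model and Motivation

Fix $K\ge1$ and a finite set $\mathcal P$ of laws on $\mathbb R$ that contains $\mathcal N(0,1)$. Each law in $\mathcal P$ is assumed to have an even square-integrable density, variance one, and a finite fourth moment.

**Definition 1.** *A row is a pair $(\nu,\kappa)$ with $\nu\in\mathcal P$ and $\kappa>0$ that is either narrow, meaning $\kappa\le K$, or wide, meaning $\kappa>K$ and $\nu=\mathcal N(0,1)$. An instance consists of an integer $n$ and any finite list of rows $(\nu_i,\kappa_i)_{i\le d}$. Given independent vectors $X_i\in\mathbb R^n$ with i.i.d. entries $X_{ij}\sim\nu_i$, its solution space is*
$$\mathcal F=\big\{\sigma\in\Sigma_n:\ |\langle\sigma,X_i\rangle|\le\kappa_i\sqrt n\ \text{ for all } i\le d\big\}.$$

The number $d$ and the rows may depend on $n$ in any way. For Gaussian covariates the tolerances are unrestricted.

Since $\mathcal F=-\mathcal F$, we count antipodal pairs and set $Z=|\mathcal F|/2$. By symmetry, $p_i=\mathbb P[|\langle\sigma,X_i\rangle|\le\kappa_i\sqrt n]$ does not depend on $\sigma$. Hence
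$$\lambda:=\mathbb E Z=2^{n-1}\prod_{i\le d}p_i .$$
Let $a_i=a(\kappa_i)$ and $\gamma_i=\mathbb E X_{i1}^4-3$, and define
$$b=\frac1n\sum_{i\le d}a_i^2,\qquad v=-\frac12\log(1-b)+\frac1{4n}\sum_{i\le d}\gamma_ia_i^2,\qquad W_v=e^{\sqrt v\,G-v/2}. \tag{1}$$
We have $v\ge0$ because $\gamma_i\ge-2$. If $b\ge1$ we set $v=0$. This convention will matter only when $\lambda\to0$.

*a) Design of RCTs:* The set $\mathcal F$ consists of the designs that meet every balance requirement. Definition 1 allows a few important covariates to be balanced to exponential accuracy while many others are balanced loosely. The model of [1] is the Gaussian case with fixed $d$ and $\kappa_i=2^{-c_in}$. That paper asks for tolerances on other scales and for covariates with different laws.

*b) Discrepancy and the perceptron:* If all $\kappa_i$ equal $\kappa$, then $\mathcal F\ne\varnothing$ exactly when the matrix with rows $X_i$ has discrepancy at most $\kappa\sqrt n$. Taking $d=\Theta(n)$ and unequal $\kappa_i$ of constant order gives the non-uniform SBP, whose analysis is proposed in [1, Section IV].

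## III. Main Results

### A. The Number of Solutions

**Theorem 1.** *Consider any sequence of instances with $n\to\infty$.*

(a) *For every fixed integer $m\ge0$,*
$$\mathbb P[Z=m]=\mathbb E\,\pi_m(\lambda W_v)+o(1).$$
*In particular,*
$$\mathbb P[\mathcal F\ne\varnothing]=1-\mathbb E\,e^{-\lambda W_v}+o(1). \tag{2}$$

(b) *If $\liminf\lambda>0$, then $\limsup b<1$, so $v$ is bounded. If $\lambda\to\infty$ and $v\to v_\infty$, then $Z/\lambda\Rightarrow W_{v_\infty}$.*

Since the sequence is arbitrary, the error in (2) is uniform over all instances of size $n$. It follows that $\mathcal F\neq\varnothing$ w.h.p. if and only if $\lambda\to\infty$, and $\mathcal F=\varnothing$ w.h.p. if and only if $\lambda\to0$. The critical window is therefore
$$\sum_i\log_2(1/p_i)=n+O(1).$$

For Gaussian rows with one fixed tolerance, (2) is the limit law of [11]. In that case [11] also gives a polynomial rate of convergence, which we do not obtain.

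**Proof Idea.** Give row $i$ the cost $\ell_i=\log(1/p_i)$. The main new ingredient is a set of estimates for a single row, Lemmas 3–5, that are proportional to its cost and uniform in its tolerance. They can be summed over any list of rows, and they give the second moment up to a factor $1+o(1)$.

For (b), we show that weighted cycle counts explain the whole variance. This method comes from Aizenman, Lebowitz and Ruelle [13]. It was applied to the SBP in [9], and the single-edge term was added in [11].

For (a) there are two cases. If the cost is spread over many rows, we delete the cheapest rows and show that restoring them thins the solutions almost independently. This adapts the early stopping argument of [11]. Otherwise, a bounded number of rows carry all but $O(1)$ of the cost. We then compute all factorial moments by a rank argument in the manner of [3], [4].

### B. Exponentially Small Tolerances

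In the parametrization of [1], the lognormal factor disappears and the answer does not depend on the laws of the covariates.

**Corollary 1.** *Let $\kappa_i=2^{-c_in}$, where $d$ and $\boldsymbol c$ may depend on $n$ and $\sum_i\kappa_i^2\to0$. Then*
$$\mathbb P[\mathcal F\ne\varnothing]=1-\exp\Big(-\tfrac12\big(\tfrac2\pi\big)^{d/2}\,2^{\,n(1-\|\boldsymbol c\|_1)}\Big)+o(1).$$

For fixed $d$ and fixed positive $c_i$, this contains [1, Theorem 1]. It also shows that the window in $\|\boldsymbol c\|_1$ has width $\Theta(1/n)$, and that the limiting probability at $\|\boldsymbol c\|_1=1$ is $1-\exp(-\frac12(2/\pi)^{d/2})$.

### C. The Limit Law of the Discrepancy

**Corollary 2.** *Let $M\in\mathbb R^{d\times n}$ have i.i.d. entries with law $\nu\in\mathcal P$ and fourth moment $3+\gamma$. Put $U=2^{n-1}\bar p(\mathcal D(M)/\sqrt n)^d$, and let $\mathcal E$ be a standard exponential variable independent of $G$.*

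(a) *If $d=o(n)$, or if $\nu$ is Gaussian and $d/n\to\infty$, then $U\Rightarrow\mathcal E$.*

(b) *If $d/n\to\alpha\in(0,\infty)$, define $\kappa$ by $\bar p(\kappa)^\alpha=\frac12$ and let $a=a(\kappa)$. Then*
$$U\Rightarrow e^{-\alpha\gamma\mu_4(\kappa)/24}\,\frac{\mathcal E}{W_v},\qquad v=-\tfrac12\log(1-\alpha a^2)+\tfrac14\alpha\gamma a^2 .$$

Suppose $1\ll d\ll n$, and let $\kappa_n$ solve $2^{n-1}\bar p(\kappa_n)^d=1$. Since $\kappa\bar p'(\kappa)/\bar p(\kappa)\to1$ as $\kappa\to0$, part (a) gives
$$d\left(\frac{\mathcal D(M)}{\kappa_n\sqrt n}-1\right)\Rightarrow\log\mathcal E .$$
Thus the discrepancy in the regime of [6] has Gumbel fluctuations of relative order $1/d$, for every law in $\mathcal P$.

## IV. Future Work

Our proof uses densities. Integer-valued covariates introduce parity effects, and it remains to find the analogue of (2) for them at all tolerances.

It would also be useful to know how fast a non-Gaussian tolerance may grow. Some restriction is needed for heavy tails, since one huge entry can exclude all sign vectors at once. Correlated covariates and a rate of convergence in (2) are further open directions.

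## V. Proofs

Throughout, $n$ is large. The constants $c,C>0$ may depend on $\mathcal P$, on $K$, and on parameters that have been fixed, but never on the row.

When discussing one row we drop its index. We write $t=\kappa\sqrt n$, $\ell=\log(1/p)$ and $\bar\ell=\log(1/\bar p)$. We let $S_m=\xi_1+\dots+\xi_m$, where the $\xi_j$ are i.i.d. with law $\nu$. A wide row has $\ell=\bar\ell<1$.

### A. Auxiliary Results

We use two results from the literature. The first is the local Edgeworth expansion.

**Lemma 1** ([14, Ch. VII, Theorem 15]). *Let $\xi_1$ be symmetric, with variance one and $\gamma=\mathbb E\xi_1^4-3<\infty$. If some $S_m$ has a bounded density, then the density of $S_m/\sqrt m$ satisfies*
$$f_m(x)=\phi(x)\Big(1+\frac{\gamma}{24m}H_4(x)\Big)+o(1/m)$$
*uniformly in $x$ as $m\to\infty$.*

The lemma applies to every $\nu\in\mathcal P$, because a convolution of two $L^2$ functions is bounded. It follows that $\sup_{m\ge2}\|f_m\|_\infty$ and $\sup_{m\ge1}\|f_m\|_2$ are finite. Hence, for every interval $J$,
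$$\mathbb P[S_m\in J]\le C\frac{|J|}{\sqrt m}\quad(m\ge2),\qquad \mathbb P[S_m\in J]\le C\Big(\frac{|J|}{\sqrt m}\Big)^{1/2}\quad(m\ge1). \tag{3}$$
Moreover, uniformly for $\kappa$ in any bounded range,
$$p=\bar p\Big(1+\frac{\gamma\mu_4}{24n}+o(1/n)\Big),\qquad c\kappa\le p\le C\kappa,\qquad \ell\ge c. \tag{4}$$
In particular, $\bar\ell=\ell(1+O(1/n))$ for all rows.

For standard normals $G,G'$ with correlation $\rho$, put
$$\bar q_\kappa(\rho)=\mathbb P[|G|\le\kappa,\,|G'|\le\kappa],\qquad \psi_\kappa(\rho)=\frac{\log(\bar q_\kappa(\rho)/\bar p^2)}{\bar\ell},\qquad I(\rho)=1-h\Big(\frac{1-\rho}2\Big).$$
Recall that $I(\rho)\ge\rho^2/(2\log2)$. The second result is due to Abbe, Li and Sly [9].

**Lemma 2.** *For each $\kappa>0$, we have $a^2\log2<\bar\ell$, and $\psi_\kappa(\rho)<I(\rho)$ for $0<\rho<1$.*

The result is recorded in [10, Lemma 3.11] and [11, Lemma 3.1] in terms of a function that, up to an additive constant and a positive factor, is $F(\beta)=(\psi_\kappa-I)(1-2\beta)$. This function has $F(0)=F(\frac12)=0$. Those lemmas state that $F''(\frac12)<0$, that $F$ decreases near $0$, and that for some $\epsilon>0$,
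$$\max_{[x,y]}F\le\max\{F(x),F(y),-\epsilon\}\quad\text{whenever }[x,y]\subseteq[0,\tfrac12].$$
The first statement is the inequality $a^2\log 2<\bar\ell$. The decrease near $0$ is strict because $F$ is analytic and non-constant on $(0,1)$. Taking $x$ near $0$ and $y$ near $\frac12$ gives $F<0$ on $(0,\frac12)$.

We also need a joint tail bound. If $|\rho|\le\rho_0<1$, then as $\kappa\to\infty$,
$$\mathbb P[|G|>\kappa,\,|G'|>\kappa]\le\sum_\pm\mathbb P[|G\pm G'|>2\kappa]\le4e^{-\kappa^2/(1+\rho_0)}=o(1-\bar p). \tag{5}$$

### B. Estimates for a Single Row

We first make Lemma 2 uniform in $\kappa$.

**Lemma 3.**

(a) *The ratio $a^2/\bar\ell$ tends to $0$ as $\kappa\to0$ and as $\kappa\to\infty$. Also, $\sup_\kappa a^2\log2/\bar\ell<1$.*

(b) *Uniformly in $\kappa>0$ and $0\le\rho\le\frac12$, we have $\log(\bar q_\kappa(\rho)/\bar p^2)=a^2\rho^2/2+O(\bar\ell\rho^4)$.*

(c) *For every $\rho_0<1$ there is $\eta\in(0,1)$ such that $\psi_\kappa(\rho)\le(1-\eta)I(\rho)$ for all $\kappa>0$ and $0\le\rho\le\rho_0$.*

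*Proof.* (a) The two limits follow from $|a|\le1$ and from Mills' ratio, respectively. The supremum is therefore attained, and Lemma 2 applies.

(b) Mehler's formula gives
$$\bar q_\kappa(\rho)/\bar p^2=1+\sum_{j\ge1}\mu_{2j}^2\,\rho^{2j}/(2j)! .$$
If $\kappa>1$, the coefficients in the sum are nonnegative and add up to $1/\bar p-1\le C\bar\ell\le C$. The claim follows in this case.

If $\kappa\le1$, let $\phi_\rho$ be the density of $(G,G')$. The left side is an average of $\phi_\rho(x,y)/(\phi(x)\phi(y))$ against a probability measure on $[-1,1]^2$ that does not depend on $\rho$. Its logarithm is even in $\rho$ and has a uniformly bounded fourth derivative on $|\rho|\le\frac12$. Since $\bar\ell\ge c$, the claim follows again.

(c) Parts (a) and (b) give the bound on some interval $[0,\rho_1]$ with $\rho_1>0$. On $[\rho_1,\rho_0]$, the function $\psi_\kappa$ tends uniformly to zero as $\kappa\to0$, because $\bar q_\kappa/\bar p^2$ stays bounded. It also does so as $\kappa\to\infty$, because $0\le\bar q_\kappa-\bar p^2\le\mathbb P[|G|>\kappa,|G'|>\kappa]$ and (5) applies. On the remaining compact set of pairs $(\kappa,\rho)$, use Lemma 2 and continuity. ∎

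Let $q(k)$ be the probability that two given sign vectors at distance $k$ both satisfy the row. Then $q(k)=q(n-k)$.

**Lemma 4.** *The following hold uniformly over rows and over $1\le k\le n/2$, with $\rho=1-2k/n$.*

(a) *$\log(p/q(k))\ge c\,\ell\sqrt{k/n}$.*

(b) *$\log(p/q(k))\ge\ell/2-C\min(\ell,1)\log n$.*

(c) *For each $\delta>0$ there is $\eta\in(0,1)$ such that, for $k\ge\delta n$,*
$$\log(q(k)/p^2)\le\ell\big((1-\eta)I(\rho)+C/n\big).$$

(d) *For each fixed $L$ and all $\rho\le L/\sqrt n$,*
$$\log(q(k)/p^2)=\frac{a^2\rho^2}2+\frac{\gamma a^2}{4n}+o(\ell/n).$$

*Proof.* Suppose first that the row is wide, so that $q(k)=\bar q_\kappa(\rho)$ and $\gamma=0$. Parts (c) and (d) follow from Lemma 3, and the right side of (b) is negative. For (a), Plackett's identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ gives
$$\frac{d}{d\theta}\big(p-\bar q_\kappa(\cos\theta)\big)=\frac1\pi\Big(e^{-\kappa^2/(1+\cos\theta)}-e^{-\kappa^2/(1-\cos\theta)}\Big).$$
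The right side decreases on $(0,\pi/2)$. By concavity, $p-\bar q_\kappa(\cos\theta)\ge\frac{2\theta}\pi p(1-p)$. When $\cos\theta=\rho$ we have $\theta\ge2\sqrt{k/n}$. Since $1-p\ge c\ell$, part (a) follows.

Now suppose that the row is narrow. Let $S=S_k$, and let $S'$ be an independent copy of $S_{n-k}$. Then $q(k)=\mathbb P[|S|+|S'|\le t]$. Put $x=\sqrt k/t$. By (3) and (4),
$$q(k)\le\mathbb P[|S|\le t]\,\mathbb P[|S'|\le t]\le Cx^{-1/2}p\le Cn^{1/4}p^{3/2}. \tag{6}$$
Since $\ell\ge c$, this proves (b).

For (a), note that $\mathbb ES^4\le Ck^2$. By symmetry and the Paley–Zygmund and Chebyshev inequalities, there is a constant $C_0$ with $\mathbb P[\sqrt k/2\le S\le C_0\sqrt k]\ge c$. Condition on $S=s$ in this range. If
$$S'\in[-t-s,\ -t-s+\min(s,t)],$$
then $|S'+S|\le t<|S'-S|$. This interval lies in $[-(K+C_0)\sqrt n,0]$, where the density of $S'$ is at least $c/\sqrt n$ by Lemma 1. Therefore
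$$p-q(k)\ge c\min(\sqrt k,t)/\sqrt n\ge cp\min(x,1).$$
Together with (6), this yields
$$\log\frac p{q(k)}\ge\max\Big\{c\min(x,1),\ \tfrac12\log x-C\Big\}\ge c\log(1+x).$$
By concavity, $\log(1+x)\ge\sqrt{k/n}\,\log(1+1/\kappa)$. By (4), $\log(1+1/\kappa)\ge c\ell$. This proves (a).

For (c), let $k\ge\delta n$. The event $|S|+|S'|\le t$ confines $(S/\sqrt k,S'/\sqrt{n-k})$ to a bounded set. Lemma 1 then gives
$$\frac{q(k)}{\bar q_\kappa(\rho)}=1+\frac\gamma{24}\,\mathbb E\Big[\frac{H_4(V)}k+\frac{H_4(V')}{n-k}\ \Big|\ |G_+|\le\kappa,\ |G_-|\le\kappa\Big]+o(1/n). \tag{7}$$
Here $V,V'$ are independent standard normals and $G_\pm=\sqrt{1-k/n}\,V'\pm\sqrt{k/n}\,V$. The right side is $1+O(1/n)$, so (c) follows from Lemma 3(c) and (4).

For (d), let $\rho\to0$. Uniformly on $[-K,K]^2$, the density of $(G_+,G_-)$ is $(1+o(1))\,\phi\otimes\phi$, and $V,V'$ equal $(G_+\mp G_-)/\sqrt2+o(1)$. We use the identity
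$$H_4\Big(\frac{x\pm y}{\sqrt2}\Big)=\frac14\sum_{j=0}^4\binom4j(\pm1)^jH_{4-j}(x)H_j(y).$$
It shows that $H_4(V)$ and $H_4(V')$ both have conditional mean $(2\mu_4+6a^2)/4+o(1)$. Thus (7) equals $1+\gamma(2\mu_4+6a^2)/(24n)+o(1/n)$. On dividing by $(p/\bar p)^2$, the $\mu_4$ term cancels by (4). Lemma 3(b) completes the proof. ∎

Given $\sigma^1,\dots,\sigma^r\in\Sigma_n$, the *type* of column $j$ is $(\sigma^1_j,\dots,\sigma^r_j)\in\Sigma_r$. Let $n_\tau$ be the number of columns of type $\tau$, and let $S^\tau$ be the sum of the entries of the row vector $X$ over those columns. The $S^\tau$ are independent, and
$$\big(\langle\sigma^s,X\rangle\big)_{s\le r}=\sum_{\tau\in\Sigma_r}S^\tau\tau. \tag{8}$$

**Lemma 5.** *Fix $r$ and a sequence $\delta_n\to0$. Uniformly over rows and over tuples with $|\langle\sigma^s,\sigma^{s'}\rangle|\le\delta_nn$ for all $s\ne s'$,*
$$\mathbb P[\sigma^1,\dots,\sigma^r\text{ all satisfy the row}]=p^r\exp\big(o(\min(\ell,1))\big).$$

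*Proof.* Take any sequence of rows and tuples. By passing to subsequences, we may assume that $\nu$ is fixed, that $n_\tau/n\to\beta_\tau$ for all $\tau$, and that $\kappa$ either is bounded or tends to infinity.

If $\kappa\to\infty$, the row is Gaussian. By the Bonferroni inequalities and (5), the probability is $1-(r+o(1))(1-p)=e^{-(r+o(1))\ell}$.

Suppose that $\kappa$ is bounded. Since $\sum_\tau\beta_\tau\tau\tau^{\mathsf T}$ is the identity matrix, some $r$ types with $\beta_\tau>0$ form a basis. Divide (8) by $\sqrt n$. By Lemma 1, the contribution of these $r$ types has a density that converges uniformly to a nondegenerate Gaussian density. The other types contribute an independent vector that converges in law to a centered Gaussian.

The density of the sum therefore converges to the standard Gaussian density, uniformly on compact sets. Integrating over $[-\kappa,\kappa]^r$ gives $(1+o(1))\bar p^r$. By (4), this suffices. ∎

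The last lemma describes a row conditioned on being satisfied.

**Lemma 6.** *Fix $T$, $\nu\in\mathcal P$, bounded measurable functions $F_1,\dots,F_s$, and integers $u_j\in\{0,1,2\}$. Suppose that $\mathbb E[\xi^lF_j(\xi)]=0$ for $0\le l<u_j$, and put $u=\sum_ju_j$. Then, uniformly in $0<\kappa\le T$,*
$$\mathbb E\Big[\prod_{j\le s}F_j(\xi_j)\ \Big|\ |S_n|\le t\Big]=n^{-u/2}\Big(\mu_u(\kappa)\prod_{j\le s}\frac{\mathbb E[\xi^{u_j}F_j(\xi)]}{u_j!}+o(1)\Big).$$

*Proof.* Let $\hat\nu(y)=\mathbb Ee^{iy\xi}$ and $\hat F_j(y)=\mathbb E[F_j(\xi)e^{iy\xi}]$. By Fourier inversion, $n^{u/2}$ times the left side equals
$$\int\frac{\sin\kappa y}{\pi yp}\,\Psi_n(y)\,dy,\qquad \Psi_n(y)=\hat\nu(y/\sqrt n)^{n-s}\prod_jn^{u_j/2}\hat F_j(y/\sqrt n).$$
By Taylor's theorem, $\Psi_n(y)\to A(iy)^ue^{-y^2/2}$, where $A$ is the product in the statement.

This convergence also holds in $L^1$. For a small constant $y_0$, we have $|\Psi_n(y)|\le C|y|^ue^{-y^2/8}$ on $|y|\le y_0\sqrt n$. The integral of $|\Psi_n|$ over the complement is exponentially small, because $\sup_{|y|\ge y_0}|\hat\nu(y)|<1$ and $\hat\nu\in L^2$.

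By (4), the kernel $\sin(\kappa y)/(\pi yp)$ is uniformly bounded and $p/\bar p\to1$. Finally, $(iy)^ue^{-y^2/2}$ is the Fourier transform of $H_u\phi$. The integral is therefore $A\mu_u(\kappa)+o(1)$. ∎

### C. The Second Moment

For an instance, define
$$\Lambda=\sum_i\ell_i=(n-1)\log2-\log\lambda,\qquad N=\sum_i\min(\ell_i,1).$$
The quantity $N$ is the effective number of rows.

**Proposition 1.** *Suppose that $\liminf\lambda>0$.*

(a) *We have $\limsup b<1$ and $\mathbb E(Z)_2=\lambda^2(e^v+o(1))$.*

(b) *Suppose also that either $\log\lambda=o(\sqrt n)$, or $\log\lambda=o(n)$ and $N\le n^{2/3}$. Then there is $\delta_n\to0$ such that w.h.p. all $\sigma,\sigma'\in\mathcal F$ with $\sigma\ne\pm\sigma'$ satisfy $|\langle\sigma,\sigma'\rangle|\le\delta_nn$.*

*Proof.* (a) We have $\Lambda\le n\log2+O(1)$, so Lemma 3(a) gives $\limsup b<1$. Put
$$A_k=2^{-n}\binom nk\prod_i\frac{q_i(k)}{p_i^2}=A_{n-k}.$$
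The expected number of ordered pairs of solutions at distance $k$ is $4\lambda^2A_k$. Hence $\mathbb E(Z)_2=\lambda^2\sum_{k=1}^{n-1}A_k$.

We may take $c\le1$ in Lemma 4(a). Summing that bound over the rows gives, for $k\le n/2$,
$$A_k\le2^{-n}\binom nk e^{\Lambda(1-c\sqrt{k/n})}\le C\binom nk2^{-c\sqrt{kn}}.$$
Since $\binom nk\le(en/k)^k$, there is a constant $\delta_0\in(0,\frac12)$ with $h(\delta_0)\le\frac14$ such that
$$A_k\le Ce^{-c\sqrt{kn}}\qquad(1\le k\le\delta_0n). \tag{9}$$
For larger $k$, Stirling's formula and Lemma 4(c) give
$$A_k\le Cn^{-1/2}\,2^{-\eta nI(\rho)}\le Cn^{-1/2}e^{-\eta n\rho^2/2}\qquad(\delta_0n\le k\le n/2). \tag{10}$$
Thus the terms with $|\rho|>L/\sqrt n$ have a sum that vanishes when $n\to\infty$ and then $L\to\infty$.

For the remaining terms, the errors in Lemma 4(d) add up to $o(\Lambda/n)=o(1)$. The central limit theorem then gives
$$\sum_{k:\,|\rho|\le L/\sqrt n}A_k=\exp\Big(\frac1{4n}\sum_i\gamma_ia_i^2\Big)\,\mathbb E\big[e^{bG^2/2};\,|G|\le L\big]+o(1).$$
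Since $\mathbb Ee^{bG^2/2}=(1-b)^{-1/2}$ and $\limsup b<1$, letting $L\to\infty$ proves (a).

(b) By Markov's inequality and a diagonal argument, it suffices to show that
$$\lambda^2\sum_{1\le k\le(1-\delta)n/2}A_k\to0$$
for each fixed $\delta>0$. The terms with $k\ge\delta_0n$ are handled by (10). If $\log\lambda=o(\sqrt n)$, the other terms are handled by (9). Under the second hypothesis, $\Lambda=n\log2+o(n)$, and Lemma 4(b) gives
$$\lambda^2\sum_{1\le k\le\delta_0n}A_k\le\lambda\,2^{nh(\delta_0)}e^{-\Lambda/2+CN\log n}\le2^{-n/4+o(n)}.\qquad∎$$

### D. Proof of Theorem 1(b)

The first assertion is part of Proposition 1(a). Assume now that $\lambda\to\infty$ and $v\to v_\infty$. Then
$$\mathbb E(Z/\lambda)^2\to e^{v_\infty}. \tag{11}$$

**The cycle statistic.** Fix an integer $T\ge\max(K,2)$, and let $\mathcal R=\{i:\kappa_i\le T\}$. By (4), $|\mathcal R|\le Cn$. Put $g(x)=x\mathbf 1\{|x|\le T\}$ and $\theta_i=\mathbb Eg(X_{i1})^2$.

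Consider the complete bipartite graph between $\mathcal R$ and the $n$ columns. For $k\ge2$, a *$k$-cycle* is a cycle with $k$ rows and $k$ columns. A *$1$-cycle* is a single edge. Define
$$w_\Gamma=\prod_{\text{rows }i\in\Gamma}\frac{a_i}n\prod_{ij\in\Gamma}g(X_{ij})\quad(k\ge2),\qquad w_{ij}=\frac{a_i}{2n}\big(g(X_{ij})^2-\theta_i\big).$$
Let $Y$ be the sum of $w_\Gamma$ over all $k$-cycles with $1\le k\le T$.

Let $\mathbb P^*$ be $\mathbb P$ conditioned on $(1,\dots,1)\in\mathcal F$. The rows remain independent under $\mathbb P^*$. Changing the sign of a column preserves both $Y$ and $\mathbb P$. Hence, for bounded $f$,
$$\mathbb E\big[(Z/\lambda)f(Y)\big]=\mathbb E^*f(Y). \tag{12}$$

**Moments of $Y$.** Expand $Y^r$ as a sum over tuples $(\Gamma_1,\dots,\Gamma_r)$, and let $\mathcal H$ be the union graph of a tuple. For an edge $e=ij$ of $\mathcal H$, let $x_e$ count its uses by $k$-cycles with $k\ge2$, and let $y_e$ count its uses as a $1$-cycle. Up to a bounded deterministic factor, $\prod_sw_{\Gamma_s}$ equals
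$$\prod_e n^{-x_e/2-y_e}\,g(X_e)^{x_e}\big(g(X_e)^2-\theta_i\big)^{y_e}.$$
Set $u_e=1$ if $(x_e,y_e)=(1,0)$, set $u_e=2$ if $(x_e,y_e)=(0,1)$, and set $u_e=0$ otherwise. Since the laws are symmetric, these choices satisfy the hypothesis of Lemma 6. Applying that lemma in each row gives
$$\Big|\mathbb E^*\prod_sw_{\Gamma_s}\Big|\le Cn^{-\sum_e\chi_e},\qquad \chi_e=\frac{x_e}2+y_e+\frac{u_e}2 .$$
The same bound holds under $\mathbb P$, where the expectation vanishes if some $u_e>0$.

If $x_e\ge1$, then $\chi_e\ge1$, with equality only for $(x_e,y_e)\in\{(1,0),(2,0)\}$. If $x_e=0$, then $\chi_e\ge2$, with equality only for $y_e\in\{1,2\}$. The edges with $x_e\ge1$ form a graph of minimum degree at least two, which has at most as many vertices as edges. Therefore
$$|V(\mathcal H)|\le\#\{e:x_e\ge1\}+2\,\#\{e:x_e=0\}\le\sum_e\chi_e .$$
Equality throughout requires that the distinct cycles in the tuple be vertex-disjoint and that each occur at most twice. There are finitely many isomorphism patterns of tuples, and each has $O(n^{|V(\mathcal H)|})$ labelings. All other tuples thus contribute $O(n^{-1/2})$.

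For the surviving tuples, the expectation factorizes over the distinct cycles. Both $\mathbb E^*w_\Gamma$ and $\mathbb E^*w_\Gamma^2$ are $O(n^{-|V(\Gamma)|})$, and likewise under $\mathbb P$. Dropping the disjointness condition from the factorized sum therefore changes it by $O(1/n)$. Also, $\mathbb Ew_\Gamma=0$, and Lemma 6 gives $\mathbb E^*w_\Gamma^2=\mathbb Ew_\Gamma^2+o(n^{-|V(\Gamma)|})$.

Put $s_n^*=\sum_\Gamma\mathbb E^*w_\Gamma$ and $s_n=\sum_\Gamma\mathbb Ew_\Gamma^2$. Summing over the partitions of $\{1,\dots,r\}$ into singletons and pairs, we obtain
$$\mathbb EY^r=\mathbb E(\sqrt{s_n}\,G)^r+o(1),\qquad \mathbb E^*Y^r=\mathbb E(s_n^*+\sqrt{s_n}\,G)^r+o(1). \tag{13}$$

**The mean and the variance.** For $k\ge2$, each $k$-cycle arises from $2k$ sequences $(i_1,j_1,\dots,i_k,j_k)$. By Lemma 6, for $j\neq j'$,
$$\mathbb E^*\big[g(X_{ij})g(X_{ij'})\big]=\frac{a_i\theta_i^2+o(1)}n,\qquad \mathbb E^*\big[g(X_{ij})^2-\theta_i\big]=\frac{a_i\operatorname{Cov}(X_{i1}^2,g(X_{i1})^2)+o(1)}{2n}.$$
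With $b_T=\frac1n\sum_{i\in\mathcal R}a_i^2\theta_i^2\le b$, it follows that
$$s_n^*=\frac1{4n}\sum_{i\in\mathcal R}a_i^2\operatorname{Cov}\big(X_{i1}^2,g(X_{i1})^2\big)+\sum_{k=2}^T\frac{b_T^k}{2k}+o(1),$$
$$s_n=\frac1{4n}\sum_{i\in\mathcal R}a_i^2\operatorname{Var}\big(g(X_{i1})^2\big)+\sum_{k=2}^T\frac{b_T^k}{2k}+o(1).$$
Every subsequence has a further subsequence along which these quantities converge for every $T$. Call the limits $s^*(T)$ and $s(T)$.

As $T\to\infty$, we have $\theta_i\to1$, and the covariance and variance above tend to $\gamma_i+2$, uniformly over $\mathcal P$. By Lemma 3(a),
$$\frac1n\sum_{i\notin\mathcal R}a_i^2\le C\sup_{\kappa>T}\frac{a^2}{\bar\ell}\to0.$$
Since $\limsup b<1$ and $\sum_{k\ge1}b^k/(2k)=-\frac12\log(1-b)$, comparison with (1) shows that $s^*(T)\to v_\infty$ and $s(T)\to v_\infty$.

**Conclusion.** Let $f(y)=\min(e^{y-s(T)/2},B)$. By (13) and the method of moments, $Y$ is asymptotically normal under both measures. In particular, $f(Y)\Rightarrow\min(W_{s(T)},B)$ under $\mathbb P$. By (11) and (12),
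$$\lim_{B\to\infty}\lim_{n\to\infty}\mathbb E\big(Z/\lambda-f(Y)\big)^2=e^{v_\infty}-2e^{s^*(T)}+e^{s(T)}.$$
The right side tends to zero as $T\to\infty$. Hence $Z/\lambda\Rightarrow W_{v_\infty}$. ∎

### E. Proof of Theorem 1(a)

By passing to subsequences, we may assume that $\lambda\to\lambda_\infty\in[0,\infty]$. If $\lambda_\infty=0$, both $Z$ and the mixed Poisson variable have mean tending to zero, and the claim follows. Otherwise $v$ is bounded, and we may assume that $v\to v_\infty$. If $\lambda_\infty=\infty$, both sides tend to zero by part (b).

It remains to treat $0<\lambda_\infty<\infty$, where $\Lambda=n\log2+O(1)$. We may assume that either $N\to\infty$ or $N=O(1)$.

**Case 1: $N\to\infty$.** Order the rows so that $\ell_1\le\ell_2\le\cdots$. Put $j^*=\min(\sqrt N,\log n)$. For $1\le j\le j^*$, let $J(j)$ be the shortest initial segment of rows with $\sum_{i\in J(j)}\min(\ell_i,1)\ge j$. This sum is at most $2j$. The ratio $\ell_i/\min(\ell_i,1)$ is nondecreasing in $i$, so
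$$j\le\Lambda_j:=\sum_{i\in J(j)}\ell_i\le\frac{2j\Lambda}N .$$

Deleting the rows in $J(j^*)$ multiplies $\lambda$ by $e^{\Lambda_{j^*}}$. We always have $\Lambda_{j^*}=O(n/\sqrt N)=o(n)$. If $N>n^{2/3}$, then $\Lambda_{j^*}=O(n^{1/3}\log n)=o(\sqrt n)$. After passing to a subsequence, Proposition 1(b) therefore applies to the instance without $J(j^*)$. Let $\delta_n$ be the sequence it provides.

For this sequence, write the error in the exponent of Lemma 5 as at most $\omega_{r,n}\min(\ell,1)$, where $\omega_{r,n}\to0$ for each $r$. Choose $j=j_n\le j^*$ tending to infinity so slowly that $j_n\omega_{r,n}\to0$ for every $r$.

Let $\mathcal F'$, $Z'$, $\lambda'$ and $v'$ refer to the instance without $J(j)$. Since $J(j)\subseteq J(j^*)$, the conclusion of Proposition 1(b) holds w.h.p. for $\mathcal F'$. Call this event $\mathcal A$.

We have $\lambda'=\lambda e^{\Lambda_j}\to\infty$. Also, $a_i^2\le C\min(\ell_i,1)$ gives $\sum_{i\in J(j)}a_i^2=O(\log n)$, so $v'\to v_\infty$. By part (b),
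$$Q_n:=Z'e^{-\Lambda_j}=\lambda Z'/\lambda'\Rightarrow\lambda_\infty W_{v_\infty}. \tag{14}$$

The rows in $J(j)$ are independent of $\mathcal F'$. On $\mathcal A$, Lemma 5 gives, for every fixed $r$,
$$\mathbb E\big[(Z)_r\,\big|\,\mathcal F'\big]=(1+o(1))\,(Z')_r\,e^{-r\Lambda_j}.$$
Since $\Lambda_j\to\infty$, this equals $Q_n^r+o(1)$, uniformly on $\mathcal A\cap\{Q_n\le B\}$ for any fixed $B$.

Along any sequence of such outcomes on which $Q_n$ converges, the method of factorial moments shows that the conditional law of $Z$ converges to the Poisson law with mean $\lim Q_n$. By compactness,
$$\mathbb P[Z=m\mid\mathcal F']=\pi_m(Q_n)+o(1)$$
uniformly on $\mathcal A\cap\{Q_n\le B\}$. Taking expectations, using (14), and letting $B\to\infty$ proves the claim.

**Case 2: $N=O(1)$.** Here $b\le CN/n\to0$, so $v_\infty=0$. It suffices to prove that $\mathbb E(Z)_r\to\lambda_\infty^r$ for each $r$. There are $O(1)$ narrow rows, and the wide rows have total cost $O(1)$. By (4),
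$$\prod_{i\text{ narrow}}\kappa_i\le C2^{-n}. \tag{15}$$
We have
$$\mathbb E(Z)_r=2^{-r}\sum\mathbb P[\sigma^1,\dots,\sigma^r\in\mathcal F], \tag{16}$$
where the sum runs over tuples with $\sigma^s\ne\pm\sigma^{s'}$ for all $s\ne s'$.

Fix a small $\epsilon=\epsilon(r)<2^{-r-1}$, and call a type *frequent* if $n_\tau\ge\epsilon n$. For a tuple, let $u$ be the dimension of the span of its frequent types. Let $u'\ge u$ be the dimension of the span of all types that occur.

Take linearly independent types that occur, and condition on the other sums $S^\tau$ in (8). The event that all $r$ vectors satisfy a given row then confines each chosen sum to an interval of length $Ct$. Choose $u$ independent frequent types, and one further independent type if $u'>u$. By (3), the probability for a narrow row is at most $C\kappa^u$, and at most $Cn^{1/4}\kappa^{u+1/2}$ if $u'>u$. With (15), this gives
$$\mathbb P[\sigma^1,\dots,\sigma^r\in\mathcal F]\le\begin{cases}C2^{-un}&\text{always},\\ n^C2^{-(u+1/2)n}&\text{if }u'>u.\end{cases} \tag{17}$$

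A $u$-dimensional subspace of $\mathbb R^r$ contains at most $2^u$ sign vectors, since some $u$ coordinates determine its elements. Only finitely many subspaces are spanned by sign vectors. We split (16) into three parts.

*Tuples with $u'>u$.* At most $2^r\epsilon n$ columns have infrequent types. For given $u$, the number of tuples is therefore at most
$$C2^{un}\sum_{k\le2^r\epsilon n}\binom nk2^{rk}\le C2^{(u+1/4)n},$$
provided $\epsilon$ is small. By (17), these tuples contribute $o(1)$.

*Tuples with $u'=u<r$.* Suppose that the span contained $2^u$ sign vectors. Each of the other $r-u$ coordinates would then be a linear function of the $u$ determining coordinates that maps $\Sigma_u$ into $\{-1,1\}$. Its coefficient vector would have $\ell_1$ norm and $\ell_2$ norm both equal to one, so it would be a signed coordinate. This contradicts $\sigma^s\ne\pm\sigma^{s'}$. Hence there are at most $C(2^u-1)^n$ such tuples, and by (17) they contribute $o(1)$.

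*Tuples with $u=r$.* By Chebyshev's inequality, all but $o(2^{rn})$ elements of $\Sigma_n^r$ have every type frequent and all pairwise inner products at most $n^{3/4}$ in absolute value. By (17), the exceptional tuples with $u=r$ contribute $o(1)$. For each of the others, Lemma 5 and $N=O(1)$ give probability $(1+o(1))e^{-r\Lambda}$.

Altogether, $\mathbb E(Z)_r=2^{-r}2^{rn}e^{-r\Lambda}+o(1)=\lambda^r+o(1)$. ∎

### F. Proofs of the Corollaries

*Proof of Corollary 1.* Put $\lambda_0=\frac12(2/\pi)^{d/2}2^{n(1-\|\boldsymbol c\|_1)}$. By (4), $p_i=\sqrt{2/\pi}\,\kappa_i\exp(O(\kappa_i^2+1/n))$. Hence $\lambda=\lambda_0\exp(o(1)+O(d/n))$.

Along a subsequence with $d=o(n)$, we have $\lambda/\lambda_0\to1$ and $v\to0$, so (2) gives the claim. Along a subsequence with $d\ge\epsilon n$, both $\lambda$ and $\lambda_0$ are at most $2^n(C\max_i\kappa_i)^d\to0$, and the claim holds again. ∎

*Proof of Corollary 2.* Fix $x>0$, and define $\kappa(x)$ by $2^{n-1}\bar p(\kappa(x))^d=x$. Then $U>x$ exactly when the instance with all tolerances equal to $\kappa(x)$ has no solution. If $d=O(n)$, then $\kappa(x)$ is bounded, so Theorem 1 applies with a suitable $K$.

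If $d=o(n)$, then $\lambda\to x$ by (4), and $b\le d/n\to0$. If $\nu$ is Gaussian and $d/n\to\infty$, then $\lambda=x$ and $\kappa(x)\to\infty$, so $b\to0$ by Lemma 3(a). In both cases, (2) gives $\mathbb P[U>x]\to e^{-x}$.

If $d/n\to\alpha\in(0,\infty)$, then $\kappa(x)\to\kappa$, and (4) gives $\lambda\to xe^{\alpha\gamma\mu_4(\kappa)/24}$. The parameter in (1) converges to the stated value of $v$. By (2),
$$\mathbb P[U>x]\to\mathbb E\exp\big(-xe^{\alpha\gamma\mu_4(\kappa)/24}\,W_v\big),$$
which is the claim. ∎
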